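# The Price of Outcome-Free Balancing for the Local Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing weights for the local average treatment effect are usually computed without outcome data. This paper determines what that restriction costs when candidate confounders outnumber observations. The analyst sees all covariates and instrument values, and learns about treatments and outcomes through a limited number of adaptive yes/no questions about weighted sums. For binary outcomes, strong overlap, and sparse index models with $n^9\le p\le e^n$ covariates, we find the minimax rate up to constants as a function of the numbers of questions, the sparsity levels, and the complier share. Confounding of complexity $c=s\log p\le n$ adds a reduced form error of order $c/\sqrt{n(c+r)}$ when $r\le n$ questions are allowed. Outcome-free weights therefore pay $\sqrt{c/n}$ where unrestricted estimators pay $c/n$. For a fixed complier share and $c\lesssim\sqrt n$, an unblinded planning sample of order $c^2$ is necessary and sufficient for the root-$n$ rate. Treatment data remove the part of the loss that runs through treatment choice, and only that part. Outcome-free weights already miss the root-$n$ rate with one confounder among $n^{1+\epsilon}$ candidates. The optimal rates are attained by inverse probability weighting with balancing scores, using known sparsity levels and an exhaustive search over specifications.

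## 1 Introduction

A central argument for covariate balancing is that the weights can be fixed before anyone sees an outcome (Rubin, 2007). Heiler (2022) brings this principle to the local average treatment effect (LATE) and observes that an instrumental variables study has three levels of information: (a) assignment of the instrument, (b) treatment choice, and (c) outcomes. His basic weights use level (a) and are efficient under smoothness conditions. He proposes level (b) as a compromise that keeps the design outcome-free, and regularized balancing for the case of more covariates than observations.

These proposals raise three questions. Can outcome-free weights keep the root-$n$ rate in high dimensions? When do treatment data help? If outcomes must be consulted, how much of them is needed?

We answer these questions by counting *looks*. A look asks whether a weighted sum of treatments or outcomes exceeds a threshold. Its weights may depend on all covariates, all instrument values, and all earlier answers. Comparing a weighting estimator with a given number takes three looks, and unblinding one unit takes two.

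Suppose that assignment, choice, and a binary outcome follow index models with $s_Z$, $s_D$, and $s_Y$ active covariates out of $p$, where $n^9\le p\le e^n$. Put
$$c_D=\min(s_Z,s_D)\log p,\qquad c_Y=\min(s_Z,s_Y)\log p .$$
Under strong overlap, a fixed lower bound on the complier share, and $c_D,c_Y\le n$, our main theorem gives the following minimax rates.

| The weights may use | Minimax rate |
|---|---|
| (a) covariates and instrument | $n^{-1/2}+\sqrt{c_D/n}+\sqrt{c_Y/n}$ |
| (b) also treatments | $n^{-1/2}+c_D/n+\sqrt{c_Y/n}$ |
| (c) all data (any estimator) | $n^{-1/2}+c_D/n+c_Y/n$ |

The theorem also covers every intermediate number of looks. It shows that no adaptive scheme improves on the rate of a simple planning sample.

The key insight is that an observed confounder can be as harmful as an unobserved one. If its correlation with the instrument is a small multiple of $\sqrt{\log p/n}$, the design stage cannot single it out, and there are too many candidates to balance them all. We prove that a limited number of looks cannot distinguish this situation from one in which the confounder was never recorded.

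Outcome-free balancing has been developed by Hainmueller (2012), Imai and Ratkovic (2014), Zubizarreta (2015), and Zhao (2019), and for the LATE by Heiler (2022) and Słoczyński et al. (2025). Chan et al. (2016) and Han and Ding (2026) prove efficiency when a sieve can be balanced exactly. Conditional on the design, linear estimators are nearly optimal over convex outcome classes (Donoho, 1994; Armstrong and Kolesár, 2021).

Root-$n$ methods for sparse models use outcomes to select covariates or to fit adjustments (Belloni et al., 2014, 2017; Athey et al., 2018; Bradic et al., 2019; Ning et al., 2020; Wang and Shah, 2024). Row (c) has the form known from sparse regression (Cai and Guo, 2017) and serves here as the benchmark. Planning samples have been proposed by Heller et al. (2009) and Aikens et al. (2020).

The closest negative results concern particular selection rules or linear procedures. Belloni et al. (2014) explain why selection in a single equation fails. Cai and Low (2004) show that linear estimators can be suboptimal on nonconvex parameter sets. Armstrong et al. (2020) obtain a rate of order $\sqrt{\log p/n}$ for a regression coefficient under an $\ell_1$ bound on the controls. Our lower bound covers nonlinear and adaptive procedures, lets the weights exploit a sparse assignment model, and matches the upper bound at every budget. To our knowledge, this trade-off and the separation of the three levels are new.

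The lower bound combines hypercontractivity (Bonami, 1970; Ahlswede and Gács, 1976) with a uniform version of the soft covering idea of Wyner (1975). Related information constraints for estimating correlations appear in Hadar et al. (2019). The upper bound builds on minimax balancing (Athey et al., 2018; Hirshberg and Wager, 2021) and on the moment matching device of Wang and Shah (2024).

Section 2 introduces the model and the information constraint. Section 3 presents the estimator, Section 4 the results, and Section 5 two extensions. Section 6 concludes. The proofs are in the Appendix.

## 2 Identification and Blinding

We observe i.i.d. data $(X_i,Z_i,D_i,Y_i)$, $i=1,\dots,n$, with binary instrument $Z_i$, treatment $D_i$, and outcome $Y_i$. We impose the usual assumptions (Imbens and Angrist, 1994; Abadie, 2003; Frölich, 2007).

- **A.1)** (Exclusion) $D=D(Z)$ and $Y=Y(D)$.
- **A.2)** (Conditional independence) $(Y(0),Y(1),D(0),D(1))$ is independent of $Z$ given $X$.
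- **A.3)** (Monotonicity) $D(1)\ge D(0)$.
- **A.4)** (First stage) $\Gamma=E[D(1)-D(0)]>0$.
- **A.5)** (Strong overlap) $\pi(x)=P(Z=1\mid X=x)\in[\delta,1-\delta]$ for a known $\delta\in(0,1/10]$.

The three levels correspond to three objects. Assignment is described by $\pi$. Choice is described by $\mu=(\mu_0,\mu_1)$, where $\mu_z(x)=E[D(z)\mid X=x]$. Outcomes are described by $y=(y_{at},y_{nt},y_0,y_1)$. These are the conditional mean outcomes, given $X$, of always-takers, never-takers, untreated compliers, and treated compliers.

The reduced form $m_z(x)=E[Y\mid X=x,Z=z]$ equals
$$M_z(\mu,y)=y_{nt}+\mu_0(y_{at}-y_z)+\mu_1(y_z-y_{nt}).\tag{2.1}$$
The LATE is $\tau=\Delta/\Gamma\in[-1,1]$, where $\Delta=E[m_1(X)-m_0(X)]$. The map $M$ is affine in $\mu$ and linear in $y$.

The analyst knows all $(X_i,Z_i)$ and may randomize.

**Definition 2.1.** A *treatment look* returns $1\{\sum_i f_i(D_i)>0\}$. An *outcome look* returns $1\{\sum_i f_i(D_i,Y_i)>0\}$. The real functions $f_i$ may depend on everything the analyst knows at that point. An estimator $\hat\tau$ has *budget* $(r_D,r_Y)$ if, for each $t$, the event $\{\hat\tau>t\}$ can be decided with at most $r_D$ treatment looks and $r_Y$ outcome looks.

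An outcome look can always serve as a treatment look. The three levels fit the definition as follows, with or without truncation to $[-1,1]$.

- **Level (a).** Here $\hat\tau=\sum_iw_iY_i/\sum_iv_iD_i$, with weights computed from covariates and instrument values. We set $\hat\tau=0$ if the denominator vanishes. Two looks find the sign of the denominator and a third decides $\{\hat\tau>t\}$, so the budget is $(0,3)$. This level includes Heiler's basic estimator and its regularized versions.
- **Level (b).** Here $\hat\tau=\sum_iw_iY_i$, and the weights may also use all treatments. The budget $(n,3)$ suffices. This level includes balancing of estimated choice probabilities and two-stage least squares with any outcome-free choice of first stage and controls.
- **Level (c).** Every estimator has budget $(n,n)$.

For the high-dimensional model, let $\Lambda(t)=\delta+(1-2\delta)/(1+e^{-t})$ be the logistic link rescaled to respect overlap. Let
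$$\mathcal S_s=\{x\mapsto\Lambda(\theta_0+\theta'x):\ \theta_0\in\mathbb R,\ \|\theta\|_0\le s,\ \|\theta\|_\infty\le1\}.$$
The model $\mathcal P$ consists of all laws that satisfy A.1–A.5 and the following conditions.

- **B.1)** $X\in[-1,1]^p$, with an arbitrary unknown distribution.
- **B.2)** $\pi\in\mathcal S_{s_Z}$, both components of $\mu$ are in $\mathcal S_{s_D}$, and all components of $y$ are in $\mathcal S_{s_Y}$. The integers $s_Z,s_D,s_Y\in[0,p]$ are given.
- **B.3)** $\Gamma\ge\gamma$, where $\gamma\in(0,1/4]$ may depend on $n$.

The minimax error $R(r_D,r_Y)$ is the infimum of all $e$ for which some estimator with budget $(r_D,r_Y)$ satisfies $\sup_{P\in\mathcal P}P(|\hat\tau-\tau|>e)\le0.1$.

We write $a\wedge b=\min(a,b)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\delta$, and on $\epsilon$ where it appears.

## 3 The Balancing Estimator

The estimator is defined for arbitrary lists of candidate specifications:

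- $\mathcal L_Z$ contains assignment models with values in $[\delta,1-\delta]$.
- $\mathcal L_D$ contains pairs with $0\le\mu_0\le\mu_1\le1$.
- $\mathcal L_Y$ contains quadruples with values in $[0,1]$.

Put $L_Z=1+\log|\mathcal L_Z|$, and define $L_D$ and $L_Y$ likewise. A stage may be left unrestricted, in which case its complexity is infinite.

Let $n_Y\le n_D\le n/4$. Form disjoint subsamples $I_Z$, $I_D$, $I'$ of sizes $\lfloor n/4\rfloor$, $n_D$, $2\lfloor n/4\rfloor$. Draw a simple random sample $I_Y$ of size $n_Y$ from $I'$, and put $I=I'\setminus I_Y$. The planning stage reveals $D_i$ on $I_D$ and $(D_i,Y_i)$ on $I_Y$.

For scores $q\in[\delta,1-\delta]^I$ and an array $g=(g_{iz})$, define the weights and the imbalance
$$w_i(q)=\frac{Z_i}{q_i}-\frac{1-Z_i}{1-q_i},\qquad \mathcal I(q,g)=\frac1{|I|}\sum_{i\in I}\big[w_i(q)g_{iZ_i}-(g_{i1}-g_{i0})\big].$$
Functions of $x$ are identified with their values at the sample points. Given a set $\mathcal Q$ of scores and a set $\mathcal T$ of targets, we choose
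$$\hat q\in\arg\min_{q\in\mathcal Q}\ \max_{g\in\mathcal T}|\mathcal I(q,g)|.\tag{3.1}$$
The estimator $\hat\tau$ is $\hat\Delta/\hat\Gamma$ truncated to $[-1,1]$, or zero if $\hat\Gamma=0$, where
$$\hat\Delta=\frac1{|I|}\sum_{i\in I}w_i(\hat q)Y_i,\qquad \hat\Gamma=\frac1{|I|}\sum_{i\in I}w_i(\hat q)D_i.\tag{3.2}$$

The sets $\mathcal Q$ and $\mathcal T$ depend on the ordering of the complexities. Appendix A.4 gives the exact definitions.

1. If $L_Z\ge\max(L_D,L_Y)$, all scores are allowed. The targets are the reduced forms that remain compatible with the planning samples.
2. If $L_Z<L_Y$, the scores come from the assignment models that fit $I_Z$. The targets are surrogate reduced forms. They match the true ones only in the directions in which these assignment models disagree.
3. If $L_Y\le L_Z<L_D$, the scores are as in case 2. The targets combine surrogate choice probabilities with the plausible outcome models.

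With $n_D=n_Y=0$ this is a level (a) estimator. With $n_Y=0$ it is a level (b) estimator.

## 4 Statistical Properties

### 4.1 The Minimax Rate

Define
$$\rho(c,r)=\frac{c}{\sqrt{n\,(c+(r\wedge n))}},\qquad \rho(0,r)=0,\qquad\rho(\infty,r)=\infty .$$
This function increases in $c$ and decreases in $r$.

**Theorem 4.1 (Price of Blinding).** *Let $n^9\le p\le e^n$, $r_D\ge0$, and $r_Y\ge3$. Put $c_D=(s_Z\wedge s_D)\log p$ and $c_Y=(s_Z\wedge s_Y)\log p$. In the model $\mathcal P$, for all $n$ above a constant that depends only on $\delta$,*
$$R(r_D,r_Y)\asymp\min\left\{1,\ \frac1\gamma\left[\frac1{\sqrt n}+\rho(c_D,\,r_D+r_Y)+\rho(c_Y,\,r_Y)\right]\right\}.$$

**Corollary 4.1.** *Under the conditions of Theorem 4.1, let $\gamma$ be fixed and $c_D,c_Y\le n$.*

1. *The minimax rates over levels (a), (b), and (c) are those in the table of Section 1.*
2. *$R(r_D,r_Y)=O(n^{-1/2})$ if and only if $c_Y^2=O(r_Y\wedge n)$ and $c_D^2=O((r_D+r_Y)\wedge n)$.*

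The first $c_Y$ outcome looks do not change the order of the last term in the theorem. Beyond that point it falls like $r_Y^{-1/2}$. If $c_Y=o(\sqrt n)$, a vanishing fraction of the outcomes brings it down to the root-$n$ scale.

Level (b) has a faster rate than level (a) exactly when $1+c_Y\ll c_D\ll n$. In particular, the outcome means within compliance types must be sparser than both other stages.

For example, let these means be constant and $s_Z=s_D\asymp\sqrt n/\log p$. The best level (a) weights then converge at rate $n^{-1/4}$, while level (b) weights converge at rate $n^{-1/2}$. When assignment is the sparsest stage, treatment data do not improve the rate.

### 4.2 Observed and Hidden Confounders

The lower bound rests on a comparison of two experiments. Let $X$ be an $n\times p$ matrix of independent random signs. Form $k$ disjoint blocks of $N=\lfloor p/k\rfloor$ columns.

- Under $P^{obs}$, one column is selected uniformly from each block, and $S_i$ is the sum of the selected entries in row $i$.
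- Under $P^{hid}$, $S_i$ is a sum of $k$ new independent signs.

In both experiments, given $X$ and $S$, the pairs $(W_i,H_i)$ are independent with positive mass functions $f(w\mid S_i)\,g(h\mid w,S_i)$. Here $W_i$ takes finitely many values and $H_i$ at most four. The analyst sees $X$ and $W$. A look at $H$ returns $1\{\sum_if_i(H_i)>0\}$.

**Proposition 4.1.** *Fix $\epsilon>0$ and put $\zeta=\epsilon/(56(1+\epsilon))$. Suppose that changing $s$ by $\pm2$ multiplies $f(w\mid s)$ by a factor in $[1-a,1+a]$ and $g(h\mid w,s)$ by a factor in $[1-b,1+b]$. Let $r\ge1$ and*
$$na^2\le\zeta\log N,\qquad (r+\log N)b^2\le\zeta\log N,\qquad p\ge(nr^2k^5)^{1+\epsilon}.$$
*Then the acceptance probabilities under $P^{obs}$ and $P^{hid}$ of any test that uses $r$ adaptive looks at $H$ differ by $o(1)$ as $n\to\infty$. The convergence is uniform over tests and over all parameters other than $\epsilon$.*

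A hidden confounder can mimic a causal effect, which leads to the following bound.

**Theorem 4.2 (Lower Bound).** *Fix $\epsilon>0$. Let $k\ge1$, $k\log p\le n$, $1\le r\le2n$, and $p\ge(nr^2k^5)^{1+\epsilon}$. Suppose that either*

1. *$k\le s_Z\wedge s_Y$ and $r_Y\le r$, with $r_D$ arbitrary, or*
2. *$k\le s_Z\wedge s_D$ and $r_D+r_Y\le r$.*

*There is $c_*=c_*(\delta,\epsilon)>0$ such that, for large $n$, every estimator with budget $(r_D,r_Y)$ satisfies*
$$\sup_{P\in\mathcal P}P\Big(|\hat\tau-\tau|\ge c_*\min\{1,\rho(k\log p,r)/\gamma\}\Big)\ge0.4 .$$
*The bound also holds if the covariates are known to be independent signs and the conditional complier effect is known to be constant.*

**Corollary 4.2 (One Confounder).** *Let $\gamma$ and $\epsilon>0$ be fixed, $s_Z=s_Y=1$, $s_D=0$, and $n^{1+\epsilon}\le p\le e^{\sqrt n}$. The minimax rate at levels (a) and (b) is $\sqrt{\log p/n}$. A planning sample of order $(\log p)^2$ gives the rate $n^{-1/2}$.*

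For $k=1$, the functions in the lower bound depend on a single binary covariate. The assignment model is then an ordinary one-sparse logit, and the outcome model is one-sparse and linear. Thus no outcome-free choice of penalty makes regularized balancing uniformly root-$n$ consistent in that standard model. Intervals of length $O(n^{-1/2})$ around such an estimator have worst-case coverage at most $0.6$ in large samples.

### 4.3 Attainability

The upper bound does not require index models.

**Theorem 4.3 (Upper Bound).** *Assume A.1–A.5, $n\ge4$, $\pi\in\mathcal L_Z$, $\mu\in\mathcal L_D$, and $y\in\mathcal L_Y$. With probability at least $0.95$, the estimator of Section 3 satisfies*
$$|\hat\Delta-\Delta|+|\hat\Gamma-\Gamma|\lesssim B_n:=n^{-1/2}+\rho(L_Z\wedge L_D,n_D)+\rho(L_Z\wedge L_Y,n_Y)$$
*and $|\hat\tau-\tau|\lesssim B_n/\Gamma$. The first bound does not need A.4. If $n_Y=0$, it suffices that $y$ lies in the convex hull of $\mathcal L_Y$.*

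## 5 Extensions

### 5.1 Richer Looks

The proof of Proposition 4.1 uses additivity of the looks only to bound their VC dimension by a multiple of $n$. It therefore applies to questions drawn from any fixed class of VC dimension $V\ge n$, provided that $p\ge(Vr^2k^5)^{1+\epsilon}$. Signs of quadratic polynomials in the indicators $1\{H_i=h\}$ have $V\lesssim n^2$. Under this stronger condition on $p$, Theorem 4.2 also allows looks at quadratic variance estimates and at rank sums.

### 5.2 Bounded Outcomes

An outcome in $[0,1]$ can be replaced by $1\{Y_i>U_i\}$, where the $U_i$ are independent uniforms. This preserves all conditional means, and a look at the new outcomes is a look at the old ones. Binary outcomes form a submodel. Theorem 4.1 therefore also holds for outcomes in $[0,1]$.

## 6 Concluding Remarks

In the sparse models studied here, a fully outcome-free design turns a confounding error of order $c/n$ into its square root. Treatment data undo this loss for the confounding that operates through treatment choice. The remaining loss can be reduced only by consulting outcomes, and a planning sample does so at the optimal rate.

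Several questions remain open. The condition $p\ge n^9$ is sufficient but has not been optimized. For smaller $p$, we prove lower bounds only under the condition of Theorem 4.2. The results concern rates and do not identify efficiency constants. The estimator uses the sparsity levels and searches over specifications, so an adaptive and computationally efficient version would be useful.

## Appendix A

### A.1 A Hypercontractive Inequality

**Lemma A.1.** *Let $(u_i,H_i)$, $i=1,\dots,n$, be independent pairs on finite sets. Suppose that*
$$|P(H_i=h\mid u_i)/P(H_i=h)-1|\le b\le1/4$$
*for all $i$, $h$, and $u_i$. Then, for every set $E$,*
$$\|P(H\in E\mid u)\|_4\le P(H\in E)^{1-6b^2}.$$

*Proof.* Define $t\in[1,4]$ by $1/t=1-6b^2$. Consider one coordinate and a function $\psi\ge0$ with $E\psi(H_i)=1$. Put $v=E|\psi-1|\le2$ and write $E[\psi\mid u_i]=1+d$.

Then $Ed=0$ and $|d|\le bv\le1$. Since $(1+d)^4\le1+4d+11d^2$,
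$$\log\|E[\psi\mid u_i]\|_4\le3b^2v^2 .$$
By the inequalities of Jensen and Pinsker,
$$\log\|\psi\|_t\ge(1-1/t)E[\psi\log\psi]\ge3b^2v^2 .$$
Each one-coordinate operator therefore has norm at most one from $L^t$ to $L^4$. Because $t\le4$, Minkowski's integral inequality extends this bound to the product operator by induction on $n$. Apply it to $1_E$. ∎

### A.2 Proof of Proposition 4.1

**Step 1: One block at a time.** We pass from $P^{hid}$ to $P^{obs}$ in $k$ steps. Each step replaces one hidden column by a selected column. Fix a step. Condition on the analyst's random seed, on all columns outside the current block, and on the contributions of the other $k-1$ terms to $S$.

Let $P_u$ be the law of $(W,H)$ when the remaining contribution is $u\in\{-1,1\}^n$. Let $u^1,\dots,u^N$ be the columns of the current block. They are i.i.d. uniform. Given these columns, we must compare
$$\bar P=E_uP_u\qquad\text{and}\qquad\hat P=N^{-1}\sum_jP_{u^j}.$$
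The test may depend on the columns in any way.

For each value $w$ of $W$, the answers partition the range of $H$ into at most $2^r$ cells. Each cell belongs to the class $\mathcal E$ of intersections of $r$ sets of the form $\{F>0\}$ or $\{F\le0\}$, with $F$ additive. Put $\eta=2^{-r}/N$ and
$$\mathcal E_w=\{E\in\mathcal E:\bar P(E\mid w)\ge\eta\},\qquad \ell_E(u)=\frac{P_u(w,E)}{\bar P(w,E)} .$$
Cells outside $\mathcal E_w$ have total $\bar P$-probability at most $1/N$. The total variation distance between the two laws of $W$ and the answers equals $\sum(\bar P(w,E)-\hat P(w,E))_+$, summed over $w$ and its cells. It is thus at most
$$\frac1N+\sum_w\bar P(w)\sup_{E\in\mathcal E_w}\Big(1-\frac1N\sum_j\ell_E(u^j)\Big)_+ .\tag{A.1}$$
Neither $\bar P(w)$ nor $\mathcal E_w$ depends on the columns. It suffices to bound the expected supremum for each fixed $w$.

**Step 2: Second moments.** Write
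$$\lambda(u)=P_u(w)/\bar P(w)=\prod_i(1+\alpha_iu_i),\qquad|\alpha_i|\le a,$$
and $G_E(u)=P_u(E\mid w)$. Then $\ell_E=\lambda G_E/\bar P(E\mid w)$ and $E\ell_E=1$.

Under $\bar P$, given $w$, the vector $u$ has the product law $\nu$ with density $\lambda$. The pairs $(u_i,H_i)$ are independent. They satisfy the condition of Lemma A.1, because the marginal law of $H_i$ is a mixture of its two conditional laws. Also $E_\nu\lambda^2=\prod_i(1+3\alpha_i^2)$. By the Cauchy–Schwarz inequality and the lemma, every $E\in\mathcal E_w$ satisfies
$$E\ell_E^2=\frac{E_\nu[\lambda G_E^2]}{\bar P(E\mid w)^2}\le e^{3na^2/2}\eta^{-12b^2}\le N^{14\zeta}.$$
Consequently, for every $T>0$,
$$E[\ell_E\wedge T]\ge1-N^{14\zeta}/T.\tag{A.2}$$

**Step 3: Uniformity over cells.** Given the columns, put $\bar\lambda=N^{-1}\sum_j\lambda(u^j)$ and define the probability measure
$$Q=\frac12\bar P(\cdot\mid w)+\frac1{2N\bar\lambda}\sum_j\lambda(u^j)P_{u^j}(\cdot\mid w).$$
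For $E,E'\in\mathcal E_w$,
$$|\ell_E-\ell_{E'}|\le\lambda\,[G_{E\triangle E'}+\bar P(E\triangle E'\mid w)]/\eta^2.$$
The average of the right side over the columns is $2\bar\lambda Q(E\triangle E')/\eta^2$.

Additive functions form a vector space of dimension at most $3n+1$, which bounds the VC dimension of the sets $\{F>0\}$. A class of VC dimension $V$ has $L^1(Q)$ covering number at most $(K/e')^{KV}$ at radius $e'<1$, for a universal $K$ (Haussler, 1995).

Covering each of the $r$ factors separately gives a net of $\mathcal E_w$ with radius $\eta^2/(2N)$. Its log-cardinality is $\lesssim nr(r+\log N)\lesssim nr^2\log N$. We apply symmetrization, the sub-Gaussian maximal inequality on this net, and $E\bar\lambda=1$ to obtain
$$E\sup_{E\in\mathcal E_w}\Big|\frac1N\sum_j(\ell_E(u^j)\wedge T)-E[\ell_E\wedge T]\Big|\lesssim\frac1N+T\sqrt{\frac{nr^2\log N}N}.\tag{A.3}$$

**Step 4: Summation.** Take $T=N^{7\zeta}\{N/(nr^2\log N)\}^{1/4}$. Combine (A.1)–(A.3) and sum over the $k$ steps. The difference in acceptance probabilities is
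$$\lesssim\frac kN+N^{7\zeta}\Big(\frac{k^4nr^2\log N}N\Big)^{1/4}.$$
Since $2N\ge p/k\ge(nr^2k^4)^{1+\epsilon}$, this is $\lesssim N^{-3/4}+N^{-7\zeta}(\log N)^{1/4}$. It tends to zero because $N\ge n/2$. ∎

### A.3 Proof of Theorem 4.2

We use the design of Section 4.2. For a small constant $c_0=c_0(\delta,\epsilon)\le1/10$, put
$$\alpha=c_0\sqrt{\frac{\log p}n},\qquad\beta_*=c_0\sqrt{\frac{\log p}{k\log p+r}},\qquad\pi=\Lambda(\alpha S).$$
Then $\alpha\sqrt k\le c_0$, $\beta_*\sqrt k\le c_0$, and $k\alpha\beta_*\asymp\rho(k\log p,r)$. For $0\le\beta\le\beta_*$ and $|t|\le1$,
$$\operatorname{Cov}\big(\Lambda(\alpha S),\Lambda(t+\beta S)\big)\asymp k\alpha\beta.\tag{A.4}$$

To see this, write the covariance as half the expected product of the increments between $S$ and an independent copy $S'$. The product lies between $0$ and $\alpha\beta(S-S')^2/16$. It is $\gtrsim\alpha\beta(S-S')^2$ when $|S|,|S'|\le3\sqrt k$. By symmetry and $ES^4\le3k^2$, this event contributes at least $k$ to $E(S-S')^2$.

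In each case below, $P^{obs}$ is a mixture of sampling laws from $\mathcal P$ with $\tau=0$. The law $P^{hid}$ is the sampling law of a member of $\mathcal P$ in which all functions are constant and the LATE is some $\tau_1>0$.

**Case 1: Confounding through outcomes.** Set $\mu_z=1/2+(2z-1)\gamma/2$, and let all four outcome means equal $\Lambda(\beta S)$. Take $W=(Z,D)$ and $H=Y$. The ratio conditions of Proposition 4.1 hold with $a=\alpha/(2\delta)$ and $b=\beta/(2\delta)$.

Under $P^{hid}$, the vector $(Z,D,Y)$ is independent of $X$, the instrument is a fair coin, and
$$P(Y=1\mid Z=z,D)=\tfrac12+(2z-1)\tfrac h2,\qquad h=4\operatorname{Cov}(\Lambda(\alpha S),\Lambda(\beta S)).$$
This is the observed law generated by $\pi=1/2$, the same $\mu$, and
$$y_{at}=\tfrac12-\tfrac h2,\quad y_{nt}=\tfrac12+\tfrac h2,\quad y_z=\tfrac12+(2z-1)\tfrac h{2\gamma}.\tag{A.5}$$
It belongs to $\mathcal P$ if $h\le\gamma/2$, and its LATE is $\tau_1=h/\gamma$. By continuity, we can choose $\beta\le\beta_*$ so that $h=\min\{\gamma/2,h(\beta_*)\}$.

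**Case 2: Confounding through choice.** Set $y_{at}=3/4$, $y_{nt}=1/4$, $y_0=y_1=1/2$, and
$$\mu_z=\Lambda((2z-1)t+\beta_*S).$$
The complier share is zero at $t=0$. At $t=1$ it exceeds $1/4$, because $P(|\beta_*S|\le1)\ge0.99$ and $\Lambda(2)-\Lambda(0)>0.3$. Choose $t\in(0,1)$ so that the share equals $\gamma$.

Take $W=Z$ and $H=(D,Y)$. The four probabilities of $H$ are at least $\delta/4$, and they change by at most $\beta_*$ when $S$ changes by two. The ratio conditions hold with $a=\alpha/(2\delta)$ and $b=4\beta_*/\delta$.

Put $h=4\operatorname{Cov}(\pi,\mu_0)\le c_0^2/4$, and note that $1-\mu_1(S)=\mu_0(-S)$. Given $Z=z$, the shares of always-takers, never-takers, and compliers are therefore
$$\frac{1-\gamma+(2z-1)h}2,\qquad\frac{1-\gamma-(2z-1)h}2,\qquad\gamma.$$
Under $P^{hid}$, the same observed law arises from an unconfounded model. That model has always-taker and never-taker shares $(1-\gamma-h)/2$, the same $y_{at}$ and $y_{nt}$, and
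$$y_1=\frac{\gamma/2+3h/4}{\gamma+h},\qquad y_0=\frac{\gamma/2+h/4}{\gamma+h}.$$
It belongs to $\mathcal P$, and its LATE is $\tau_1=h/(2(\gamma+h))$.

**Conclusion.** In both cases, (A.4) gives $\tau_1\gtrsim\min\{1,\rho(k\log p,r)/\gamma\}$. For large $n$ we have $\log N\ge\frac12\log p$, so Proposition 4.1 applies if $c_0$ is small enough.

The test $\{\hat\tau>\tau_1/2\}$ uses at most $r$ looks at $H$. Hence
$$P^{obs}(\hat\tau>\tau_1/2)+P^{hid}(\hat\tau\le\tau_1/2)\ge1-o(1).$$
For large $n$, one of these probabilities is at least $0.4$. If it is the first, the same bound holds for some component of the mixture. ∎

### A.4 Construction of the Targets and Proof of Theorem 4.3

Below, "with high probability" means with probability at least $0.999$. Fewer than fifty such events are used, and we work on their intersection. Each tolerance $\kappa$ is a sufficiently large constant that depends only on $\delta$, chosen in order of appearance. If a set from which an element must be chosen is empty, we put $\hat q\equiv1/2$.

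The claim is trivial if $L_Z\wedge L_D$ or $L_Z\wedge L_Y$ exceeds $n$, so we assume that neither does. We repeatedly use $c/n\lesssim\rho(c,r)$ for $c\le n$. Put
$$e_Z=\sqrt{\frac{L_Z}n},\qquad e_D=\sqrt{\frac{L_D}{n_D+L_D}},\qquad e_Y=\sqrt{\frac{L_Y}{n_Y+L_Y}}.$$
For functions, $\|\cdot\|$ is the population $L^2$ norm. By overlap, $\|g\|^2\asymp\sum_zEg_z(X)^2$.

#### A.4.1 Preliminaries

*Reduction to imbalance.* The scores $\hat q$ do not use $(D_i,Y_i)$ for $i\in I$, and the weights are bounded. By Chebyshev's inequality, with high probability,
$$|\hat\Delta-\Delta|+|\hat\Gamma-\Gamma|\lesssim n^{-1/2}+|\mathcal I(\hat q,m)|+|\mathcal I(\hat q,\mu)|.$$
Call the left side $e$. Distinguishing $e\le\Gamma/2$ from $e>\Gamma/2$ gives $|\hat\tau-\tau|\le4e/\Gamma$. It remains to bound the two imbalances by a multiple of $B_n$.

*Concentration.* Consider $\exp(O(L))$ averages, where $L\ge1$. Each consists of $j$ independent terms bounded by $b$, and the terms in average $f$ have average second moment at most $v_f^2$. By Bernstein's inequality, with high probability, each average deviates from its mean by
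$$\lesssim v_f\sqrt{L/j}+bL/j.\tag{A.6}$$
The same bound holds when the terms are indexed by a simple random sample from a finite population. Indeed, by Maclaurin's inequality, the moment generating function is at most the one under independent sampling with replacement.

*Localization.* Let $f_0$ be the regression function of a binary variable observed on $j$ units. Take a list of at most $\exp(L)$ functions with values in $[0,1]$. Suppose that it contains $f^*$ with $\|f^*-f_0\|\lesssim e$, where $e\ge\sqrt{L/(j+L)}$.

If $j<L$, retain the whole list. Otherwise retain the functions whose empirical squared loss is within $\kappa e^2$ of the minimum. By (A.6), the empirical excess loss of each $f$ over $f_0$ differs from $\|f-f_0\|^2$ by at most $\frac12\|f-f_0\|^2+O(L/j)$. With high probability, $f^*$ is therefore retained, and every retained $f$ satisfies $\|f-f_0\|\lesssim e$.

#### A.4.2 The Case $L_Z\ge\max(L_D,L_Y)$

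Localize $\mathcal L_D$ on $I_D$ with radius $e_D$. Call the retained set $\mathcal L_D^0$ and pick $\tilde\mu$ in it. By (2.1), $\|M(\tilde\mu,y)-m\|\lesssim e_D$.

Next, localize the list $\{M(\tilde\mu,y'):y'\in\mathcal L_Y\}$ on $I_Y$ with radius $e_D+e_Y$. Call the set of retained indices $\mathcal L_Y^0$ and pick $\tilde y$ in it. Set
$$\mathcal Q=[\delta,1-\delta]^I,\qquad\mathcal T=\mathcal L_D^0\cup\{M(\mu',y'):\mu'\in\mathcal L_D^0,\ y'\in\mathcal L_Y^0\}.$$

At the true scores, the summands of $\mathcal I(\pi,g)$ have mean zero and second moment $\lesssim\|g\|^2$. We apply (A.6) to each term in the decompositions $\mu'=\tilde\mu+(\mu'-\tilde\mu)$ and
$$M(\mu',y')=M(\tilde\mu,\tilde y)+M(\tilde\mu,y'-\tilde y)+[M(\mu',y')-M(\tilde\mu,y')].$$
This gives
$$\max_{g\in\mathcal T}|\mathcal I(\pi,g)|\lesssim\frac1{\sqrt n}+(e_D+e_Y)\sqrt{\frac{L_Y}n}+e_D\sqrt{\frac{L_D+L_Y}n}+\frac{L_D+L_Y}n .$$
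If $L_Y\le L_D$, the cross term $e_D\sqrt{L_Y/n}$ is at most $\rho(L_D,n_D)$. Otherwise $e_D\le e_Y$, because $n_Y\le n_D$, and the cross term is at most $\rho(L_Y,n_Y)$. The maximum is thus $\lesssim B_n$.

By (3.1), the same bound holds for $\hat q$, and both $m$ and $\mu$ belong to $\mathcal T$. If $n_Y=0$, all outcome models are retained, and linearity in $y$ extends the conclusion to their convex hull.

#### A.4.3 Surrogates

In the two remaining cases $L_Z\le n$. Localize $\mathcal L_Z$ on $I_Z$, let $\mathcal Q$ be the retained set, and pick $\tilde\pi\in\mathcal Q$. With high probability, $\pi\in\mathcal Q$, and all members of $\mathcal Q$ are within $O(e_Z)$ of $\pi$. By (A.6), this also holds in the empirical $L^2$ norm on $I'$, and hence on $I$. Write $\pi_1=\pi$ and $\pi_0=1-\pi$, and likewise for other scores.

Let $d$ be a bounded array that is fixed given the split, the covariates, and the data outside $I$. With high probability, uniformly over $\pi'\in\mathcal Q$,
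$$\mathcal I(\pi',d)=\frac1{|I|}\sum_{i\in I}\sum_z(2z-1)\Big(\frac{\pi_z}{\pi_z'}(X_i)-1\Big)d_{iz}+O\Big(\frac1{\sqrt n}+\frac{L_Z}n\Big).\tag{A.7}$$
Indeed, $\mathcal I(\pi,d)$ is conditionally centered with variance $O(1/n)$. The displayed sum is the conditional mean of $\mathcal I(\pi',d)-\mathcal I(\pi,d)$. The summands of this difference have average second moment $O(e_Z^2)$, so (A.6) applies.

We now construct arrays $g^\circ$ for which the sum in (A.7) is small at $d=g-g^\circ$. Let $V\in\{D,Y\}$ have regression function $g$. Suppose that $V$ is revealed on a planning sample $J$ of size $j$ that is disjoint from a fold $G\in\{I,I'\}$. Let $\Phi$ be a list of $\exp(O(L_Z))$ functions bounded by one, and put
$$\mathcal F=\{(\pi_z''/\pi_z'-1)\varphi:\ \pi',\pi''\in\mathcal Q,\ z\in\{0,1\},\ \varphi\in\Phi\}.$$
Every $f\in\mathcal F$ has population and empirical norm $\lesssim e_Z$.

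Define $\tilde V_{iz}=1\{Z_i=z\}V_i/\tilde\pi_z(X_i)$. For $j\ge L_Z$, put
$$\hat b(f,z)=\frac1j\sum_{i\in J}f(X_i)\,1\{|f(X_i)|\le\sqrt{j/n}\}\,\tilde V_{iz}.$$
Let $\mathcal G$ be the compact convex set of arrays $g^\circ\in[0,1]^{G\times\{0,1\}}$ that satisfy
$$\Big|\frac1{|G|}\sum_{i\in G}f(X_i)g^\circ_{iz}-\hat b(f,z)\Big|\le\kappa\rho(L_Z,j)\quad\text{for all }f\in\mathcal F\text{ and }z.$$
For $j<L_Z$, let $\mathcal G$ contain all arrays with entries in $[0,1]$. The set $\mathcal G$ uses only the covariates of the units in $G$. We claim that, with high probability,
$$g\in\mathcal G\quad\text{and}\quad\sup_{g^\circ\in\mathcal G}\max_{f,z}\Big|\frac1{|G|}\sum_{i\in G}f(X_i)(g_{iz}-g_{iz}^\circ)\Big|\lesssim\rho(L_Z,j).\tag{A.8}$$

For $j<L_Z$, this follows from the Cauchy–Schwarz inequality. For $j\ge L_Z$, we compare $\hat b(f,z)$ with $E[fg_z]$:

- Truncation contributes $O(e_Z^2\sqrt{n/j})$.
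- Replacing $\pi$ by $\tilde\pi$ contributes $O(e_Z^2)$.
- By (A.6), sampling contributes $O(e_Z\sqrt{L_Z/j}+L_Z/\sqrt{nj})$.

The average of $fg_z$ over $G$ is within $O(L_Z/n)$ of $E[fg_z]$. All these terms are $\lesssim L_Z/\sqrt{nj}\asymp\rho(L_Z,j)$. Hence $g\in\mathcal G$, and the triangle inequality gives (A.8).

#### A.4.4 The Case $L_Z<L_Y$

Take $G=I$ and $\Phi=\{1\}$. Choose a surrogate $\hat m$ using $(V,J)=(Y,I_Y)$ and a surrogate $\hat\mu$ using $(D,I_D)$. Put $\mathcal T=\{\hat m,\hat\mu\}$.

Both targets have imbalance $O(n^{-1/2})$ at $\pi$, and hence at $\hat q$. Apply (A.7) and (A.8) to $d=m-\hat m$ and $d=\mu-\hat\mu$. Both true imbalances are then $\lesssim n^{-1/2}+\rho(L_Z,n_Y)$, as required.

#### A.4.5 The Case $L_Y\le L_Z<L_D$

Construct $\mathcal G$ for $(V,J)=(D,I_D)$ and $G=I'$, with
$$\Phi=\{1\}\cup\{y'_{at}-y'_z,\ y'_z-y'_{nt}:\ y'\in\mathcal L_Y,\ z=0,1\}.$$
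Pick $\hat\mu\in\mathcal G$. This is done before $I'$ is split.

Suppose first that $n_Y<L_Y$. Put $\hat g(y')=M(\hat\mu,y')$ and $\mathcal T=\{\hat\mu\}\cup\{\hat g(y'):y'\in\mathcal L_Y\}$. By (A.6), the largest imbalance at $\pi$ is $\lesssim\sqrt{L_Y/n}\lesssim B_n$.

Suppose next that $n_Y\ge L_Y$. We must narrow down the outcome models without a consistent estimate of $\mu$. For arrays, write
$$\langle v,v'\rangle=\frac1{|I'|}\sum_{i\in I'}\sum_zv_{iz}v'_{iz},\qquad|v|^2=\langle v,v\rangle.$$
For $y',y''\in\mathcal L_Y$, let $v(y',y'')$ be the element of smallest norm in the compact convex set $\{M(\mu^\circ,y'-y''):\mu^\circ\in\mathcal G\}$. Since $\mu\in\mathcal G$, the projection inequality gives
$$|v|^2\le\langle v,M(\mu,y'-y'')\rangle\quad\text{for }v=v(y',y'').\tag{A.9}$$

For each such array $v$ and each $y'\in\mathcal L_Y$, compute
$$T(v,y')=\frac1{n_Y}\sum_{i\in I_Y}\sum_zv_{iz}\big[\tilde Y_{iz}-M_z(\tilde D_i,y'(X_i))\big].$$
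Condition on the data in $I_Z$ and $I_D$ and on the covariates in $I'$. The mean of $T(v,y')$ is then $\langle v,M(\mu,y-y')\rangle+O(|v|e_Z)$. Put $e=e_Y+e_Z$. By (A.6), with high probability, all these statistics satisfy
$$|T(v,y')-\langle v,M(\mu,y-y')\rangle|\le\kappa(|v|e+e^2).$$

Let $\mathcal L_Y^0$ contain those $y'$ for which $|T(v,y')|\le\kappa(|v|e+e^2)$ for every $v$ in the collection, with the same $\kappa$. Then $y\in\mathcal L_Y^0$. For $y',y''\in\mathcal L_Y^0$ and $v=v(y',y'')$, inequality (A.9) gives $|v|^2\le4\kappa(|v|e+e^2)$. Hence $|v|\lesssim e$.

Pick $\tilde y\in\mathcal L_Y^0$ and set
$$\hat g(y')=M(\hat\mu,\tilde y)+v(y',\tilde y),\qquad\mathcal T=\{\hat\mu\}\cup\{\hat g(y'):y'\in\mathcal L_Y^0\}.$$
These targets do not use the instrument values in $I$, and $|I|\ge|I'|/2$. By (A.6), their largest imbalance at $\pi$ is
$$\lesssim n^{-1/2}+e\sqrt{L_Y/n}+L_Y/n\lesssim B_n.$$

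In both subcases, (3.1) now gives $|\mathcal I(\hat q,\hat g(y))|+|\mathcal I(\hat q,\hat\mu)|\lesssim B_n$. It remains to treat the residuals $d=m-\hat g(y)$ and $d=\mu-\hat\mu$.

By (2.1), each component of $d$ is a sum of at most six terms $\pm(\mu_z-\mu_z^\circ)\varphi$, with $\mu^\circ\in\mathcal G$ and $\varphi\in\Phi$. By (A.8), the average in (A.7) is therefore $\lesssim\rho(L_Z,n_D)$ when it is taken over $I'$ instead of $I$.

As $\tilde y$ varies, the residuals range over at most $\exp(L_Y)+1$ arrays, all fixed before the split. By (A.6), replacing $I'$ by its random subset $I$ changes these averages by $O(L_Z/n)$, uniformly in the array and in $\pi'\in\mathcal Q$. Thus (A.7) gives $|\mathcal I(\hat q,d)|\lesssim B_n$.

If $n_Y=0$ and $y$ lies in the convex hull of $\mathcal L_Y$, the bounds on $\mathcal I(\hat q,\hat g(y))$ and on the average over $I'$ follow by linearity. The rest of the argument is unchanged. ∎

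### A.5 Proofs of Theorem 4.1 and the Corollaries

**Upper bound.** This part uses only $p\ge n$. The bound by one is attained by $\hat\tau=0$. If $s_Z=0$ or $s_D=s_Y=0$, unadjusted differences in means estimate $\Delta$ and $\Gamma$ at rate $n^{-1/2}$. The truncated Wald estimator then suffices.

Otherwise, let the lists be $n^{-2}$-nets of the three model classes in the supremum norm. Enumerating supports and discretizing coefficients gives complexity $O((s+1)\log p)$ at sparsity $s$. Only intercepts with $|\theta_0|\le s+3\log n$ are needed. If $s_Y=0$, use $\mathcal L_Y=\{0,1\}^4$ instead, together with $n_Y=0$ and the convex hull clause.

Replacing the true functions by their net approximations changes the law of the sample by $O(1/n)$ in total variation. It changes $\Delta$ and $\Gamma$ by $O(n^{-2})$. For large $n$, the conclusion of Theorem 4.3 therefore holds with probability at least $0.9$, uniformly over $\mathcal P$.

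Put $j=\lfloor(r_Y-3)/3\rfloor$ and $n_D=(r_D+j)\wedge\lfloor n/4\rfloor$. If $s_Y\ge1$, put $n_Y=j\wedge\lfloor n/4\rfloor$. Planning takes $n_D+2n_Y$ looks and the final comparison takes three, which respects the budget.

Substituting into $B_n$ gives the stated rate. If $s_D=0$, the term arising from $L_D\lesssim\log p$ is absorbed by $\rho(c_Y,r_Y)$. If $s_Y=0$, the term arising from $L_Y$ is $O(n^{-1/2})$.

**Lower bound.** Compare the laws (A.5) at $h=0$ and $h=\min\{\gamma/2,1/(4\sqrt n)\}$. The Kullback–Leibler divergence between the samples is at most $nh^2\le1/16$, and the LATEs differ by $h/\gamma$. Pinsker's inequality gives $R\gtrsim\min\{1,1/(\gamma\sqrt n)\}$.

For the outcome term, let $s=s_Z\wedge s_Y$ and $r=r_Y\wedge2n$. For the choice term, let $s=s_Z\wedge s_D$ and $r=(r_D+r_Y)\wedge2n$. The cap loses nothing, since $2n$ looks reveal all the data. There is nothing to prove if $s=0$.

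Otherwise take $k=s\wedge\lfloor n/\log p\rfloor\ge1$. Since $nr^2k^5\le4n^8$, Theorem 4.2 applies with $\epsilon=1/10$ for large $n$. If $k=s$, it gives the required term. If $k<s$, then $k\log p\ge n/2$, and it gives a constant lower bound. The largest of the three lower bounds has the order stated in Theorem 4.1.

**Corollary 4.1.** Use the budgets $(0,3)$, $(n,3)$, and $(n,n)$. At the first two, the estimators above belong to levels (a) and (b). For the second claim, $\rho(c,r)=O(n^{-1/2})$ is equivalent to $c^2=O(c+(r\wedge n))$. Each of $c_D$ and $c_Y$ is either zero or at least $\log p$, which diverges, so the term $c$ on the right can be dropped.

**Corollary 4.2.** For the lower bound, apply the first case of Theorem 4.2 with $k=1$, $r=3$, and $\epsilon/2$ in place of $\epsilon$. For the upper bounds, use the construction above with $r_Y=3$ and with $r_Y\asymp(\log p)^2$. ∎
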